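# Timely Video Analytics When the User Cannot Tell Which Results Are Accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of processed information (AoPI) is the age of the latest accurately recognized frame. A real user, however, does not know which results are accurate. We define an operational AoPI as the mean delay in reporting an incident when false alarms have rate at most $\alpha$. It reduces to AoPI when the only errors are misses. We study $N$ cameras sharing one uplink and one edge server, with exponential delays and independent results of known distributions. For fixed, possibly different camera configurations, we find the optimum up to a factor $1+o(1)$ as $\alpha\to0$ with $\ln(1/\alpha)=o(N)$. Each recognizer enters only through an explicit *effective accuracy*. A nominal accuracy $p$ is worth $p$ if failures are flagged, $p/(2-p)$ if they are misses, and $(2p-1)^2$ if they are symmetric errors. In the same regime, adapting configurations frame by frame gains at most a factor $9/2$, or $2$ for symmetric errors. Fixed per-camera containers lose a factor $\Omega(\ln(1/\alpha))$ when the Kullback–Leibler divergences are finite.

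## I. Introduction

Cameras that watch roads or production lines send frames to an edge server, where a neural network decides what they show. Li et al. [1] measure the timeliness of such a service by AoPI. They analyze it under first-come-first-serve (FCFS) and preemptive last-come-first-serve (LCFSP) computation, and use it to choose video configurations and divide resources. AoPI credits every accurate result and ignores every inaccurate one. At run time there is no ground truth with which to separate the two [2], and this raises two issues.

First, a wrong result can mislead the user, who must therefore collect more evidence before trusting a correct one. *How timely can a service be for a user who cannot tell which results are accurate?*

Second, collecting evidence consumes bandwidth and computation in bursts, and it may call for a different model. *How should configurations and resources be assigned for such a user?*

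For the first question, we extend AoPI to an incident-reporting delay and associate with each configuration $k$ an effective accuracy $\hat p_k$. Let $\lambda_k$ and $\mu_k$ be its transmission and computation rates at full capacity, and let $\mathcal K_n$ be the configurations available to camera $n$. The answer is governed by

$$F=\frac{S^2}{2N},\qquad S=\max_{0\le\omega\le1}\ \sum_{n=1}^N\ \min_{k\in\mathcal K_n}\sqrt{\frac{\omega/\lambda_k+(1-\omega)/\mu_k}{\hat p_k}}. \tag{1}$$

For the second question, we give an online policy in which each camera alternates between a sequential test and a sleep whose length depends on the outcome.

Under the model of Section III, as $\alpha\to0$ with $\ln(1/\alpha)=o(N)$, we prove the following.

- With one configuration per camera, the optimal operational AoPI is $(1+o(1))F$. The lower bound covers all causal policies, including those that preempt or revisit buffered frames.
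- With several configurations per camera, a fixed assignment achieves $(1+o(1))F$. No adaptive policy improves on $F$ by more than a factor $9/2+o(1)$, or $2+o(1)$ for symmetric errors.
- If each camera has a fixed computation share and all divergences are finite, every policy has operational AoPI $\Omega(F\ln(1/\alpha))$.

Section II discusses earlier work and Section III gives the model. Section IV derives the effective accuracy and the lower bounds. Section V presents the policy, Section VI compares it with AoPI-based design, and Section VII concludes.

## II. Related Work

**Timeliness with errors:** In [1], as in work on lossy delivery [3]–[5], a failed update merely fails to reduce the age. Square-root allocations resembling (1) are known in that setting [4]. The age of incorrect information [6] penalizes wrong estimates, but these arise from stale updates rather than unreliable recognition.

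**Detection with dynamic sampling:** Our criterion is Shiryaev's stationary detection delay. Its connection with the Shiryaev–Roberts statistic is classical [7], [8], as is logarithmic delay at a fixed sampling rate [9]. Assaf [10] and Assaf and Ritov [11] showed that dynamic sampling greatly reduces delay for Brownian observations, and [11] uses repeated sequential tests. Letting the undershoot of a statistic determine a sleep time comes from Banerjee and Veeravalli [12]. We use both ideas.

**Detection in many streams:** Scanning and bandit rules are studied in [13]–[16]. The asymptotic optimality results of [14]–[16] concern the regime in which the logarithmic false-alarm term dominates. Chaudhuri et al. [16] also give an upper bound containing a term linear in the number of streams.

We treat the opposite regime, in which the linear term dominates. To our knowledge, its optimal coefficient for stationary delay and general result distributions has not been determined, even for identical streams and one resource. We obtain it for heterogeneous cameras and two resources, and bound the gain from switching configurations. The lower bound borrows the solution of the perpetual put problem [17], [18].

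**Table I. Key notations**

| Notation | Description |
|---|---|
| $\lambda_k,\ \mu_k$ | full-capacity transmission and computation rates |
| $P_0^k,\ P_1^k$ | result distributions without and with an incident |
| $\hat p_k$ | effective accuracy |
| $\alpha$ | permitted false-alarm rate of the whole system |
| $A,\ A^*$ | average operational AoPI and its optimum |

## III. System Model

There are $N$ cameras, one uplink and one edge server. A configuration specifies a resolution and a neural network model. Camera $n$ has a nonempty menu $\mathcal K_n$ taken from a fixed finite catalogue. All implicit constants depend only on this catalogue. In particular, $F=\Theta(N)$.

### A. Frame Uploading Model

A camera may capture a frame at any time and assign it a configuration from its menu. Delays are exponential, as in [1]. A frame of configuration $k$ holding a fraction $f$ of the bandwidth completes its upload at rate $f\lambda_k$.

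### B. Frame Processing Model

An uploaded frame holding a fraction $f$ of the server completes at rate $f\mu_k$. Each frame yields at most one result. Put $c_k(\omega)=\omega/\lambda_k+(1-\omega)/\mu_k$. The fractions of each resource sum to at most one, so

$$\mathbb E\sum_{\text{frames completed by }T}c_k(\omega)\le T,\qquad 0\le\omega\le1. \tag{2}$$

Under $\mathbb P_\infty$ there is no incident. Under $\mathbb P_{n,s}$ a single persistent incident begins at camera $n$ at time $s$. A frame captured by that camera at or after $s$ has result distribution $P_1^k$, and every other frame has $P_0^k\ne P_1^k$. These distributions are known. Results may include confidence scores, and they are independent of each other and of the delays.

A policy chooses captures, configurations and resource fractions causally, possibly at random. It may buffer, preempt or discard frames. It also raises alarms, each naming a camera, and continues operating afterwards.

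### C. Problem Formulation

Let $\theta_n(s)$ be the time of the first alarm for camera $n$ at or after $s$. Define the operational AoPI and its average by

$$\Delta_n(t)=\int_0^t\mathbb P_{n,s}(\theta_n(s)>t)\,ds,\qquad A=\limsup_{T\to\infty}\frac1{NT}\sum_n\int_0^T\Delta_n(t)\,dt.$$

By Fubini's theorem,

$$\int_0^T\Delta_n(t)\,dt=\int_0^T\mathbb E_{n,s}[\min(\theta_n(s),T)-s]\,ds.$$

Thus $A$ is the mean reporting delay for an incident at a uniformly chosen camera and time. With $a_n(T)$ the number of alarms for camera $n$ by time $T$, the problem is

$$\textbf{(P1)}\qquad A^*=\inf A\quad\text{subject to}\quad\limsup_{T\to\infty}\frac1T\sum_n\mathbb E_\infty a_n(T)\le\alpha .$$

Call a recognizer *miss-only* if it never reports a false incident and reports a true one with probability $p$.

**Lemma 1.** Use a miss-only recognizer, schedule frames without looking at results, and raise an alarm at every positive result. Then there are no false alarms, and $\Delta_n(t)$ is the expected AoPI of [1] at accuracy $p$, started from zero.

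*Proof:* Mark frames accurate independently with probability $p$. Let $c$ be the latest capture time of an accurate frame completed by $t$, or $0$ if there is none. For $0<s\le t$, we have $\theta_n(s)>t$ exactly when $s>c$. Integrating over $s$ gives $t-c$. ∎

## IV. Operational AoPI Analysis

### A. Effective Accuracy

Fix a configuration and omit its index. Let $Z=dP_1/dP_0$, with $Z=\infty$ on the singular part of $P_1$. Let $\Lambda_i$ be the product of $i$ independent copies of $Z$, with $\Lambda_0=1$. Put $\beta=E_0\sqrt Z=E_1Z^{-1/2}<1$. Markov's inequality gives

$$P_0(\Lambda_i\ge1)\le\beta^i,\qquad P_1(\Lambda_i<B)\le\sqrt B\,\beta^i. \tag{3}$$

Define $\tau=\min\{i:\Lambda_i<1\}$, $W=\Lambda_\tau$ and $w_j=E_0W^j$. By (3), $E_0\tau<\infty$. A change of measure gives, for $f\ge0$,

$$E_1[f(W);\tau<\infty]=E_0[Wf(W)]. \tag{4}$$

The **effective accuracy** is

$$\hat p=\frac{(1-w_1)^2}{(1-w_2)\,E_0\tau}. \tag{5}$$

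**Theorem 1.** For any $P_0\ne P_1$,

$$\hat p=\exp\Big(-\sum_{i\ge1}\frac1i\,E_0\big[1-(1-\Lambda_i)_+^2\big]\Big)\ \ge\ \frac89(1-\beta).$$

Post-processing each result, even at random, cannot increase $\hat p$.

*Proof:* Let $Y_i$ be a random walk from $0$ that first becomes negative at time $\nu$. The Spitzer–Baxter identities [19] state, for $0<t\le1$ and $j>0$, that

$$1-E[t^\nu e^{jY_\nu};\nu<\infty]=\exp\Big(-\sum_{i\ge1}\frac{t^i}{i}E[e^{jY_i};Y_i<0]\Big),$$

$$\sum_{i\ge0}t^iP(\nu>i)=\exp\Big(\sum_{i\ge1}\frac{t^i}{i}P(Y_i\ge0)\Big).$$

Apply them to increments $\ln Z$ conditioned on $Z>0$, with $t=P_0(Z>0)$. The case $t=0$ is immediate. The left sides become $1-w_j$ and $E_0\tau$. Substitution in (5) gives the series, because $1-(1-z)_+^2$ equals $2z-z^2$ for $z<1$ and $1$ otherwise.

This function of $z$ is concave and nondecreasing. After post-processing, the likelihood ratio is at least the conditional $P_0$-expectation of the original ratio. By Jensen's inequality, no term of the series decreases.

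For the bound, telescope $\sqrt{\Lambda_i}$ up to $\tau$. Since $\Lambda_i\ge1$ before $\tau$, Fatou's lemma gives $1-w_{1/2}\ge(1-\beta)E_0\tau$. For $x\ge0$,

$$3(1-x^2)-2(1-x)-(1-x^4)=x(x-1)^2(x+2)\ge0.$$

Taking $x=\sqrt W$ yields $2(1-w_{1/2})+(1-w_2)\le3(1-w_1)$. The AM–GM inequality then gives $(1-w_{1/2})(1-w_2)\le\frac98(1-w_1)^2$, and the bound follows. ∎

**Corollary 1.** The effective accuracy is:

1. $p$, if the recognizer returns the truth with probability $p$ and a failure flag otherwise;
2. $p/(2-p)$, if it is miss-only;
3. $(2p-1)^2$, if it is *symmetric*, meaning that its binary answer is correct with probability $p>1/2$ in either state.

*Proof:* The pairs $(W,E_0\tau)$ are $(0,\frac1p)$, $(1-p,1)$ and $(\frac{1-p}{p},\frac1{2p-1})$. Apply (5). ∎

### B. Lower Bound under Arbitrary Policies

Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is bounded, concave, nondecreasing and continuously differentiable, with $h(0)=0$. Write $\|h\|=\sup h$. For configuration $k$, put

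$$G_kh(x)=h(x)-E_0h(xZ).$$

This is nonnegative by Jensen's inequality and $E_0Z\le1$.

**Lemma 2.** For every policy and camera there is a process $L_n\ge0$ with $\mathbb E_\infty L_n(t)\le\Delta_n(t)$ such that every admissible $h$ satisfies

$$\mathbb E_\infty\int_0^Th'(L_n(t))\,dt\le\mathbb E_\infty\sum G_kh(L_n(t-))+\|h\|\big(1+\mathbb E_\infty a_n(T)\big). \tag{6}$$

The sum runs over the frames of camera $n$ completed at times $t\le T$, and $k$ is the configuration of the frame.

*Proof:* Let $\Lambda_n(s,t)$ be the product of the likelihood ratios of the camera's frames captured at or after $s$ and completed by $t$. Define

$$L_n(t)=\int_0^t\mathbf 1\{\theta_n(s)>t\}\,\Lambda_n(s,t)\,ds.$$

On the history up to $t$, $\Lambda_n(s,t)$ is the density of the absolutely continuous part of $\mathbb P_{n,s}$ with respect to $\mathbb P_\infty$. Hence $\mathbb E_\infty L_n(t)\le\Delta_n(t)$.

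Between events, $L_n$ grows at unit rate. An alarm resets it to zero, which lowers $h(L_n)$ by at most $\|h\|$.

When a frame completes, $L_n$ moves from $x$ to $x-y+yZ$. Here $y\in[0,x]$ is the contribution of onset times preceding the capture, and $Z$ is a fresh likelihood ratio. The function $y\mapsto E_0h(x-y+yZ)$ is concave, so it is at least the smaller of its endpoint values, which is $h(x)-G_kh(x)$. Summing the expected changes of $h(L_n)$ and using $h(L_n(T))\le\|h\|$ proves (6). ∎

**Lemma 3.** For each configuration $k$ and $0<\delta<1$, there is an admissible $h$ with

$$h'(x)\ge1-\delta-x,\qquad G_kh\le\hat p_k/2,\qquad\|h\|\le1+\ln(1/\delta).$$

*Proof:* Let $J=\inf_{i\ge0}\Lambda_i$ and $\kappa=E_1J$. The strong Markov property at $\tau$ and (4) give $\kappa=1-w_1+w_2\kappa$, so

$$\kappa=\frac{1-w_1}{1-w_2}.$$

Following [17], [18], set

$$u(x)=E_1(1-xJ/\kappa)_+,\qquad u(\infty)=0,\qquad H(x)=\int_0^xu(y)\,dy.$$

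The function $u$ is continuous and nonincreasing. It satisfies $u(x)\ge1-x$, with equality on $[0,\kappa]$ because $J\le1$. Changing measure at the first passage below $z$ gives $P_1(J<z)\le z$. Therefore $u(x)\le\min(1,1/x)$ and $H(x)\le2\sqrt x$.

Since $E_0[Zu(yZ)]=E_1u(yZ)$ for $y>0$,

$$G_kH(x)=\int_0^xv(y)\,dy,\qquad v(y)=u(y)-E_1u(yZ).$$

Write $J=\min(1,ZJ')$, where $J'$ is a copy of $J$ independent of $Z$. Then

$$v(y)=E_1\big[(1-y/\kappa)_+-(1-yZJ'/\kappa)_+\,;\ ZJ'>1\big].$$

Thus $v\ge0$, and $v=0$ on $[\kappa,\infty)$. Consequently $G_kH$ is bounded by the constant $m=G_kH(\kappa)$ and equals it on $[\kappa,\infty)$.

To find $m$, note that $\kappa\Lambda_i\ge\kappa$ before $\tau$. Telescoping gives

$$H(\kappa)-E_0H(\kappa\Lambda_{\min(\tau,i)})=m\,E_0\min(\tau,i).$$

The event $\{\tau>i\}$ contributes at most $2\beta^i$ to the expectation on the left. Let $i\to\infty$ and use $H(x)=x-x^2/2$ on $[0,\kappa]$:

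$$m\,E_0\tau=\kappa(1-w_1)-\frac{\kappa^2}{2}(1-w_2)=\frac{(1-w_1)^2}{2(1-w_2)}.$$

Hence $m=\hat p_k/2$.

Finally, take $h(x)=\int_0^x(u(y)-\delta)_+\,dy$. The bounds on $h'$ and $\|h\|$ follow from those on $u$. By Jensen's inequality and $v\ge0$,

$$h'(y)-E_1h'(yZ)\le(u(y)-\delta)_+-(E_1u(yZ)-\delta)_+\le v(y).$$

Integration gives $G_kh\le G_kH\le m$. ∎

A camera that switches configurations requires one function that works for all of them.

**Lemma 4.** The admissible function $h(x)=2x/(1+2x)$ satisfies $h'(x)\ge1-x$. For every configuration, $G_kh\le\frac94\hat p_k$. For symmetric configurations, $G_kh\le\hat p_k$.

*Proof:* The derivative bound follows from $2-(1-x)(1+2x)^2=(1+x)(1-2x)^2$. With $y=2x>0$, direct calculation gives

$$G_kh(x)=\frac{y^2}{(1+y)^2}E_0\frac{(Z-1)^2}{1+yZ}+\frac{y}{(1+y)^2}(1-E_0Z). \tag{7}$$

By Cauchy–Schwarz, $(1+\sqrt Z)^2\le(1+1/y)(1+yZ)$. Hence

$$G_kh\le E_0(1-\sqrt Z)^2+1-E_0Z=2(1-\beta)\le\tfrac94\hat p_k,$$

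where the last step uses Theorem 1.

For a symmetric recognizer, (7) equals

$$(2p-1)^2\cdot\frac{y}{1+y}\cdot\frac{y}{y+p(1-p)(1-y)^2}\le(2p-1)^2.\qquad∎$$

**Theorem 2.** For all $N$ and $0<\alpha\le1/2$,

$$A^*\ge\big(1-O(\alpha\ln(1/\alpha))\big)\,F/\gamma.$$

One may take $\gamma=1$ if every menu has one element, $\gamma=2$ if all configurations are symmetric, and $\gamma=9/2$ in general.

*Proof:* Use Lemma 3 with $\delta=\alpha$ in the first case and Lemma 4 in the others. Each camera then has an admissible $h$ with $h'(x)\ge1-\alpha-x$, $\|h\|\le1+\ln(1/\alpha)$, and $G_kh\le\gamma\hat p_k/2$ throughout its menu.

Fix a maximizer $\omega$ in (1) and put

$$s_n=\min_{k\in\mathcal K_n}\sqrt{c_k(\omega)/\hat p_k},\qquad g_n=Ss_n/\gamma,\qquad h_n(x)=g_n^2\,h(x/g_n).$$

Then $h_n'(x)\ge(1-\alpha)g_n-x$ and $\|h_n\|=O(S^2\ln(1/\alpha))$. Also $G_kh_n\le S^2c_k(\omega)/(2\gamma)$ for $k\in\mathcal K_n$.

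Sum (6) over the cameras, apply (2), divide by $T$ and let $T\to\infty$. Since $\sum_ng_n=S^2/\gamma$, every feasible policy satisfies

$$(1-\alpha)\frac{S^2}{\gamma}-NA\le\frac{S^2}{2\gamma}+O\big(S^2\alpha\ln(1/\alpha)\big).$$

Rearranging proves the theorem. ∎

### C. Lower Bound under Fixed Containers

In [1], each camera keeps its own computation share throughout a slot. With fixed shares, a camera cannot borrow capacity to check a suspicious result, and the classical logarithmic delay [9] is multiplied by $N$.

**Theorem 3.** Suppose every divergence $I_k=D(P_1^k\|P_0^k)$ is finite, and let $R=\max_k\mu_kI_k>\alpha$. If camera $n$ never uses more than a fixed fraction $f_n$ of the server, with $\sum_nf_n\le1$, then every feasible policy has

$$A\ge\frac{N}{8R}\Big(\ln\frac R\alpha-1\Big).$$

*Proof:* Put $b=N/(2R)$ and $b'=N/(2\alpha)$. Define an admissible $h$ by

$$h'(x)=\big(\ln(b'/\max(x,b))\big)_+.$$

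Then $\|h\|\le b'$ and $h'(x)\ge\ln(R/\alpha)-x/b$. The function $h(x)+x\ln x$ is convex, and finite divergence implies $E_0Z=1$. Jensen's inequality therefore gives $G_kh(x)\le I_kx$.

At least $N/2$ cameras have $f_n\le2/N$. For each of them, the expected sum in (6) is at most $(2R/N)\,\mathbb E_\infty\int_0^TL_n\,dt$. Summing (6) over these cameras and passing to the time average gives

$$\frac N2\ln\frac R\alpha\le4RA+\alpha b'.$$

Since $\alpha b'=N/2$, the claim follows. ∎

## V. Online Algorithm Design

### A. Configuration Selection and Resource Allocation

**Lemma 5.** There are configurations $k_n\in\mathcal K_n$ and frame rates $r_n>0$ such that

$$\sum_n\frac{r_n}{\lambda_{k_n}}\le1,\qquad\sum_n\frac{r_n}{\mu_{k_n}}\le1,\qquad\frac1N\sum_n\frac1{2r_n\hat p_{k_n}}\le F+O(1).$$

*Proof:* For fractional assignments $f_{nk}$, the sum $\sum_{n,k}f_{nk}\sqrt{c_k(\omega)/\hat p_k}$ is linear in $f$ and concave in $\omega$. By the minimax theorem, some $f$ keeps it at most $S$ for all $\omega$. Group cameras with the same menu and round the number assigned to each configuration. The number of groups is bounded, so the resulting assignment has

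$$S':=\max_\omega\sum_n\sqrt{c_{k_n}(\omega)/\hat p_{k_n}}\le S+O(1).$$

At a maximizer $\omega^*$, set

$$r_n=\frac1{S'\sqrt{\hat p_{k_n}c_{k_n}(\omega^*)}}.$$

Then $\sum_nr_nc_{k_n}(\omega^*)=1$. First-order optimality gives $\sum_nr_n(c_{k_n}(\omega)-c_{k_n}(\omega^*))\le0$ for all $\omega\in[0,1]$. The choices $\omega=1$ and $\omega=0$ give the two constraints. Finally, $\sum_n1/(r_n\hat p_{k_n})=S'^2$. ∎

### B. The Test-and-Sleep Policy

The policy has a minimum round length $\sigma\ge1$ and an alarm threshold $B\ge2$. Camera $n$ uses configuration $k_n$. With the quantities of that configuration, put

$$M_n=\frac{E_0\tau}{\sigma r_n(1-w_1)}.$$

**Algorithm 1: Test and sleep**

1. At the start of a round, every camera that is testing captures one frame.
2. Upload these frames back to back in a fixed order, with those having $\lambda_k\ge\mu_k$ first. Process them FCFS at full capacity.
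3. Each testing camera multiplies its likelihood ratio $\Lambda$ by that of its new result.
   - If $\Lambda\ge B$, it raises an alarm and ends the test with $\tilde W=0$.
   - If $\Lambda<1$, it ends the test with $\tilde W=\Lambda$.
   - Otherwise it continues in the next round.
4. After a test, the camera sleeps for $\lceil M_n(1-\tilde W)\rceil$ rounds. It then starts a new test with $\Lambda=1$.
5. The round ends once all its frames are processed and at least $\sigma$ time has elapsed.

Initialize the cameras independently from the stationary distributions of their no-incident cycles. This uses only private randomness.

### C. Analysis of the Policy

**Theorem 4.** Let $\alpha$ be sufficiently small and $N\ge\ln(1/\alpha)$. With $B=\max_k\lambda_k/\alpha$ and $\sigma=(N/\ln(1/\alpha))^{2/3}$, Algorithm 1 is feasible for (P1), and

$$A\le\Big(1+O\big(\alpha+(\ln(1/\alpha)/N)^{1/3}\big)\Big)F.$$

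*Proof:* We first bound the activity and the false alarms. Under $P_0$, a test lasts at most $\tau$ rounds and, by Ville's inequality, raises an alarm with probability at most $1/B$. Hence $\tilde w_j=E_0\tilde W^j$ satisfies

$$w_j-1/B\le\tilde w_j\le w_j. \tag{8}$$

The stationary probability that camera $n$ is testing is at most $E_0\tau/(M_n(1-w_1))=\sigma r_n$. Its alarm probability per round is at most $\sigma r_n/B$. At most $T/\sigma+1$ rounds begin by time $T$, and $\sum_nr_n\le\max_k\lambda_k$. The false-alarm rate is therefore at most $\alpha$.

Next, we count the rounds needed for detection. Fix camera $n$ and write $M=M_n$. Suppose its results have law $P_0$ through round $j$ and law $P_1$ afterwards. Let $U_j$ be the number of further rounds up to and including its next alarm. Three quantities contribute to $EU_j$.

*Remaining sleep.* Put $V=M(1-\tilde W)$ and $Q=\lceil V\rceil\ge1$. By stationarity and $Q(Q+1)\le V^2+5Q$, the contribution is at most

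$$\frac{E_0[Q(Q+1)]}{2E_0Q}\le\frac{M(1-2\tilde w_1+\tilde w_2)}{2(1-\tilde w_1)}+\frac52.$$

*A test in progress.* By (3), a test started from any $\Lambda\ge1$ ends within $O(\ln B)$ expected rounds under $P_1$. It is followed by at most $M+1$ rounds of sleep. This case has probability at most $\sigma r_n=O(1/M)$, so it contributes $O(\ln B)$.

*Subsequent tests.* These are independent. By the change of measure used in (4), each raises an alarm with probability $1-\tilde w_1$, and $E_1[1-\tilde W;\text{no alarm}]=\tilde w_1-\tilde w_2$. Wald's identity bounds their contribution by

$$\frac{M(\tilde w_1-\tilde w_2)+O(\ln B)}{1-\tilde w_1}.$$

The three contributions total at most $M(1-\tilde w_2)/(2(1-\tilde w_1))+O(\ln B)$. Using (5) and (8),

$$\sigma(1+EU_j)\le\frac{1+O(1/B)}{2r_n\hat p_{k_n}}+O(\sigma\ln B). \tag{9}$$

We now bound the duration of a round. Draw the delays for every camera and round in advance. Let $D_j$ be the duration that round $j$ would have if camera $n$ were forced to send a frame. It bounds the actual duration. The sequence $(D_j)$ depends only on the delays and the other cameras, so it is independent of each $U_j$.

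A batch with transmission times $X_i$ and computation times $O_i$ finishes after

$$\max_l\Big(\sum_{i\le l}X_i+\sum_{i\ge l}O_i\Big).$$

Condition on the set of testing cameras. By the order in step 2, the partial sums of $EX_i-EO_i$ first decrease and then increase. With delays replaced by their means, the maximum is thus at most $\max(\sum_iEX_i,\sum_iEO_i)+O(1)$.

The cameras are independent. By Lemma 5, each of these two loads, as a function of the testing set, has mean at most $\sigma+O(1)$ and variance $O(\sigma)$. The expected batch size is $O(\sigma)$, so Doob's inequality bounds the maximal centered partial sums of the delays by $O(\sqrt\sigma)$ in $L^2$. It follows that

$$ED_j^2\le\sigma^2\big(1+O(\sigma^{-1/2})\big). \tag{10}$$

Finally, an incident that begins after the start of round $j$, and no later than its end, first affects round $j+1$. Such onset times fill an interval of length at most $D_j$. Each is reported within $D_j+\dots+D_{j+U_j}$. Therefore

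$$\int_0^T\Delta_n(t)\,dt\le\sum_{j\le T/\sigma+1}E\Big[D_j\sum_{i=0}^{U_j}D_{j+i}\Big].$$

By independence, Cauchy–Schwarz and (10), each summand is at most $\sigma^2(1+O(\sigma^{-1/2}))(1+EU_j)$. Apply (9), average over the cameras, and use Lemma 5:

$$A\le\big(1+O(\sigma^{-1/2}+\alpha)\big)F+O(\sigma\ln(1/\alpha)).$$

Substituting $\sigma$ and $F=\Theta(N)$ completes the proof. ∎

Theorems 2 and 4 together give the main result.

**Corollary 2.** Let $\alpha\to0$ with $\ln(1/\alpha)=o(N)$. If each camera has one configuration, then $A^*/F\to1$. For arbitrary menus,

$$\tfrac29-o(1)\le A^*/F\le1+o(1),$$

and $\frac29$ can be replaced by $\frac12$ when all configurations are symmetric.

For identical cameras with one symmetric configuration of accuracy $p$, this reads

$$A^*\sim\frac{N}{2\min(\lambda,\mu)\,(2p-1)^2}.$$

## VI. Evaluation and Discussions

The following comparisons are analytical and concern the regime of Corollary 2.

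### A. Impact of the Error Type

Li et al. report that their AoPI-minimizing configurations have average accuracy $0.61$, and they impose an accuracy threshold of $0.7$. These numbers do not specify the error type, which matters considerably.

**Table II. Effective accuracy**

| Nominal $p$ | Flagged | Miss-only | Symmetric |
|---|---|---|---|
| 0.61 | 0.610 | 0.439 | 0.048 |
| 0.70 | 0.700 | 0.538 | 0.160 |
| 0.90 | 0.900 | 0.818 | 0.640 |

At equal rates, raising $p$ from $0.61$ to $0.9$ improves either AoPI expression in [1] by a factor below $1.5$. With symmetric errors, it improves $A^*$ by a factor above $13$.

### B. Impact on Configuration Selection

Selecting by AoPI can be arbitrarily costly. Compare a perfect recognizer with a symmetric one of accuracy $1/2+\varepsilon$ whose transmission and computation are three times faster. Both expressions in [1] prefer the second. Its optimal operational AoPI is asymptotically $1/(12\varepsilon^2)$ times that of the first.

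### C. Impact of the Sleep Rule

Consider instantaneous tests with $B\to\infty$, repeated at a fixed period as in an idealized round robin. At frame rate $r$, the mean delay is $(E_0\tau/r)\big(1/(1-w_1)-1/2\big)$. This exceeds $1/(2r\hat p)$ by the factor

$$\frac{1-w_1^2}{1-w_2}=1+\frac{\operatorname{Var}_0W}{1-w_2}.$$

A fixed period therefore loses nothing for the three recognizers in Corollary 1. It loses strictly whenever $W$ is random, as is typical with confidence scores.

## VII. Conclusion and Future Work

We extended AoPI to users who cannot verify recognition results. For many cameras with fixed configurations, independent results and rare false alarms, the optimum follows the square-root law (1) with effective accuracy (5). In that regime, frame-by-frame configuration changes gain at most a constant factor, whereas sharing the server gains an unbounded factor over fixed containers when divergences are finite.

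We do not claim that the factors $2$ and $9/2$ are sharp. The exact optimum with adaptive menus remains open. So do extensions to correlated errors (including several models run on the same frame), simultaneous incidents and multiple edge servers.
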